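\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The Bit Complexity of Multi-cluster Games under Partial-decision Information, with Applications to Energy Internet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-cluster game with virtual centers, each cluster knows its own payoff function completely, and the scarce resource is communication between clusters. Such a cluster need not exchange estimates or gradients. It could send sketches, preconditioners or any other function of its data, and the known lower bounds for first-order methods do not cover these messages. We prove that they give no advantage in high dimension. Consider two clusters with $n$-dimensional decisions in a strongly monotone game of condition number $\kappa$. Computing the equilibrium to accuracy $\varepsilon$ takes $\Theta(n\kappa\log(1/\varepsilon))$ bits once $n$ exceeds a fixed polynomial in $\kappa/\varepsilon$. The lower bound holds for quadratic games and for every randomized protocol, with unlimited rounds and local computation. A quantized forward-backward-forward method attains it for all games in the class. The bound extends to networks of clusters and is tight on paths and rings. The same proof shows that two cooperating agents need $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ bits to minimize a sum of strongly convex quadratics. We apply the result to two competing subnets of an Energy Internet.
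\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ulti-cluster} games describe networks whose agents cooperate within groups while the groups compete \cite{ye,meng}. Under partial-decision information, an agent learns about its opponents only through messages. The usual algorithms let every agent estimate the whole decision profile and exchange this estimate in every iteration \cite{pavel,bianchi,tatarenko}. Their traffic is the product of the dimension and the number of iterations, and the latter grows with the condition number $\kappa$ of the game.

Chen and Yi \cite{chenyi} proposed a forward-backward-forward (FBF) algorithm of this kind for the management of an Energy Internet. In their model each cluster has a virtual center that pools the information of its agents, and only the leaders communicate across clusters. This architecture raises a basic question. A center that knows the entire payoff of its cluster can process it in any way before its leader speaks. \emph{Must the leaders still exchange about $\kappa$ full vectors, or can a few well-chosen messages replace the iteration?}

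Existing lower bounds leave this question open. Those that grow polynomially with $\kappa$ restrict the algorithm. They confine its vectors to the span of earlier gradients and related quantities \cite{arjevani,scaman,kovalev}, or allow access to the data only through matrix-vector products \cite{simchowitz}. The closest recent work, by Luo, Rodomanov and Stich \cite{luo}, settles the communication complexity of distributed saddle problems for gradient-span methods. It lists lower bounds for non-zero-sum games, and information-theoretic lower bounds for randomized methods, as open.

Lower bounds for arbitrary protocols begin with Tsitsiklis and Luo \cite{tsitsiklis}. They showed that two-party convex minimization needs $\Omega(n\log(1/\varepsilon))$ bits, the cost of writing down one solution. Later work sharpened the dependence on the number of parties and on the bit length of the data \cite{vempala,korhonen,ghadiri}. To our knowledge, none of these bounds grows polynomially with $\kappa$. Exponential bounds are known for general fixed-point problems \cite{ganor}, but those problems are not monotone. One obstacle is that an approximate equilibrium has a certificate of $O(n\log(\kappa/\varepsilon))$ bits: the point itself, which each side can check locally. A proof must show that finding this certificate costs much more than checking it.

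The contributions of this paper are as follows.
\begin{enumerate}
\item We prove that every protocol for two clusters needs $\Omega(n\kappa\log(1/\varepsilon))$ bits when $n$ exceeds a polynomial in $\kappa/\varepsilon$. On a network, the bound is multiplied by the distance between the two sides (Theorem \ref{main}). The core is a statement about matrices: if two parties hold random rotations $A$ and $B$, finding a vector even weakly correlated with $(BA)^Lv$ takes $\Omega(nL)$ bits (Theorem \ref{chain}).
\item We give a quantized FBF method that matches this bound up to a constant factor, for nonlinear and nonsmooth games as well (Theorem \ref{upper}).
\item We prove the corresponding bound, with $\sqrt\kappa$ in place of $\kappa$, for cooperation without a virtual center (Corollary \ref{coop}). We also determine the communication cost of a two-subnet Energy Internet as a function of how much the subnets' demand slopes differ (Theorem \ref{energy}).
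\end{enumerate}

Section \ref{sec2} formulates the game and the communication model. Section \ref{sec3} presents the algorithm, and Section \ref{sec4} develops the lower bound. Section \ref{sec5} treats the application, and Section \ref{sec6} concludes. All proofs are in the Appendix.

\textbf{Notations}. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $SO(n)$ is the group of rotations of $\R^n$, and ``uniform'' refers to its Haar measure. $\operatorname{Prox}_h(x)$ is the minimizer of $h(u)+\frac12\|u-x\|^2$. For a real random variable $X$, $\|X\|_{2}=(\E X^2)^{1/2}$. The letter $C$ and the symbols $O,\Omega,\Theta$ stand for absolute constants, which may change from line to line.

\section{GAME FORMULATION}\label{sec2}
\subsection{Multi-cluster Games with Virtual Centers}
There are $m$ clusters. The agents of cluster $j$ must agree on a decision $x^j\in\R^{q_j}$. Its virtual center adds their payoffs and solves
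\begin{equation}\label{game}
\min_{x^j}\ f^j(x^j,x^{-j})+h^j(x^j).
\end{equation}
Let $q=\sum_jq_j$, $h(x)=\sum_jh^j(x^j)$, $F^j=\nabla_{x^j}f^j$ and $F=(F^1,\dots,F^m)$.

\begin{assumption}\label{a1}
Each $f^j$ is convex and differentiable in $x^j$. Each $h^j$ is proper, closed and convex, and may encode local constraints. The map $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\R^q$. We write $\kappa=\ell/\mu$.
\end{assumption}

The game then has a unique Nash equilibrium $x^*$, characterized by $-F(x^*)\in\partial h(x^*)$. The next assumption fixes the origin and the unit of length.

\begin{assumption}\label{a2}
$\|x^*\|\le1$.
\end{assumption}

\subsection{Protocols under Partial-decision Information}
The leaders are the vertices of a connected undirected graph $\mathcal G_L$. The graph, the dimensions, $\mu$, $\ell$ and the accuracy $\varepsilon$ are public. The functions $f^j$ and $h^j$ are private to cluster $j$.

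A \emph{protocol} sends messages along edges according to a public schedule. Messages are words of a prefix-free binary code, so that silence carries no information. Each message is an arbitrary measurable function of the sender's data, the messages it has received, and shared randomness. The number of rounds is unrestricted. At the end, each cluster outputs its own decision.

The protocol is \emph{$\varepsilon$-accurate} if, on every game satisfying Assumptions \ref{a1} and \ref{a2}, the joint output is within $\varepsilon$ of $x^*$ with probability at least $2/3$. Its \emph{cost} is the worst-case total number of bits. For $m=2$ this is the standard two-party model, up to a constant factor.

\section{DISTRIBUTED ALGORITHM}\label{sec3}
Algorithm \ref{alg} is Tseng's FBF method \cite{tseng} with the previous forward evaluation reused, as in \cite{malitsky}. All clusters evaluate their gradients at one common quantized estimate $\hat x_k$. Only increments are sent, and each rounding error is carried into the next message. These two devices are known from quantized optimization \cite{seide,lin}. Together they reduce the average cost of an iteration to a constant number of bits per coordinate.

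\begin{algorithm}[!htbp]
\caption{Quantized FBF method}\label{alg}
\textbf{Initialization}: $\bar x=0$, $R=1$, $\alpha=1/(4\ell)$, $k_0=\lceil96\kappa\rceil$.

\textbf{Epoch}, repeated $\lceil\log_2(1/\varepsilon)\rceil$ times:

(1) Set $x_0=\hat x_{-1}=\bar x$, $e_{-1}=0$ and $s=2R/\sqrt{qk_0}$. Let $[\cdot]$ denote coordinatewise rounding to $\bar x+s\mathbb Z^q$.

(2) For $k=0,\dots,k_0-1$, cluster $j$ computes
\begin{align*}
y_k^j&=\operatorname{Prox}_{\alpha h^j}\big(x_k^j-\alpha F^j(\hat x_{k-1})\big),\\
\hat x_k^j&=[\,y_k^j-e_{k-1}^j\,],\qquad e_k^j=e_{k-1}^j+\hat x_k^j-y_k^j.
\end{align*}
It broadcasts the integer vector $(\hat x_k^j-\hat x_{k-1}^j)/s$ along a spanning tree, coding an entry $t$ in unary with $|t|+2$ bits. It then sets
\[
x_{k+1}^j=y_k^j-\alpha\big(F^j(\hat x_k)-F^j(\hat x_{k-1})\big).
\]
(3) Replace $\bar x$ by $k_0^{-1}\sum_{k=0}^{k_0-1}\hat x_k$, and $R$ by $R/2$.

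\textbf{Output}: $\bar x$.
\end{algorithm}

\begin{theorem}\label{upper}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $0<\varepsilon<1$. Then Algorithm \ref{alg} returns a point within $\varepsilon$ of $x^*$, at a cost of at most
\[
9(m-1)\,q\,\lceil96\kappa\rceil\,\lceil\log_2(1/\varepsilon)\rceil\ \text{ bits}.
\]
\end{theorem}
\par\textit{Proof}: See the Appendix.\done

\section{LOWER BOUND DEVELOPMENT AND OPTIMALITY ANALYSIS}\label{sec4}
\subsection{Lower Bound Development}
Two parties, Alice and Bob, hold independent uniform matrices $A,B\in SO(n)$, where $n\ge4$. Fix a unit vector $v$ and define
\begin{equation}\label{z}
z_0=v,\qquad z_j=U_jz_{j-1},\qquad
U_j=\begin{cases}A,&j\text{ odd},\\B,&j\text{ even}.\end{cases}
\end{equation}
This is a linear analogue of pointer chasing \cite{nisan}. Since the same two matrices act at every step, one message might carry information about many steps at once. We show that each step nevertheless costs $\Omega(n)$ bits.

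Consider a deterministic protocol, viewed as a binary tree. The inputs that reach a node form a product set, so $A$ and $B$ are independent given the node. We discard nodes of probability zero. At a node $\nu$, put
\[
H=1+\ln\frac1{\Prob(\nu)},\qquad u_j=\E[z_j\mid\nu],
\]
and let $\bar A$, $\bar B$, $\bar U_j$ be the conditional means of $A$, $B$, $U_j$. These means have operator norm at most one, and $H$ is nondecreasing along the tree.

Let $\eta=40/\sqrt n$. Call a node \emph{settled} if $\ip{p,Ap'}$ and $\ip{p,Bp'}$ have conditional variance at most $\eta$ for all unit vectors $p,p'$. The root is settled, since there the variances equal $1/n$. The first lemma restores this property after every bit. It follows two known ideas: conditioning to remove correlations \cite{raghavendra}, and letting the speaker of a protocol send extra information to restore regularity \cite{goos}.

\begin{lemma}\label{settle}
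At every node, $\|\bar A\|_F^2\le48H/n$ and $\|\bar B\|_F^2\le48H/n$. Moreover, any protocol of at most $c$ bits can be extended so that, after each original bit, the same speaker sends extra bits until the node is settled. The extension terminates almost surely, and the value $H_*$ of $H$ at its leaf satisfies $\|H_*\|_2\le2(c+3)$.
\end{lemma}
\par\textit{Proof}: See the Appendix.\done

The second lemma is the rotation invariance argument familiar from matrix-vector lower bounds such as \cite{simchowitz}.

\begin{lemma}\label{frame}
Let $V$ be uniform on $SO(n)$ and $r<n$. Let $y_1,\dots,y_r$ be vectors such that $y_i$ is a measurable function of $Vy_1,\dots,Vy_{i-1}$. Then all $Vy_i$ lie in the range of a random $n\times r$ matrix distributed as the first $r$ columns of a uniform rotation.
\end{lemma}
\par\textit{Proof}: See the Appendix.\done

The third lemma is the key step. At a settled node, each matrix in \eqref{z} acts almost like its conditional mean, although the vector it acts on depends on both inputs.

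\begin{lemma}\label{decouple}
Let $L\ge1$ be an integer with $2Ln^{1/4}<n$. At a settled node $\nu$, for all $1\le j\le2L$ and $p\in\R^n$,
\begin{equation}\label{dec}
\E\big[\ip{p,z_j-\bar U_jz_{j-1}}^2\mid\nu\big]\le\beta^2\|p\|^2,
\end{equation}
where $\beta^2=Cn^{-1/4}(L+H/n)$. Consequently
\begin{equation}\label{cons}
\|u_j-\bar U_ju_{j-1}\|\le\beta,\qquad
\|\operatorname{Cov}(z_j\mid\nu)\|\le4L^2\beta^2.
\end{equation}
\end{lemma}
\par\textit{Proof}: See the Appendix.\done

The number $\|u_j\|^2$ measures how much the transcript reveals about $z_j$. By orthogonality and \eqref{cons}, the part of $U_ju_{j-1}$ that is still unrevealed has mean square about $\|u_{j-1}\|^2-\|u_j\|^2$. These differences telescope. As a result, knowledge advances along the chain by only $O(1)$ steps per $n$ bits, however the bits are divided into rounds.

\begin{theorem}\label{chain}
There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $L$ be an integer, and suppose that
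\[
\Lambda\ge L\ge\max\{L_0,16\ln\Lambda\},\qquad n\ge\Lambda^{300}.
\]
If a vector $p$ with $\|p\|\le1$ is determined by the transcript of a deterministic protocol of at most $c_0nL$ bits, then
\[
\Prob\Big(\max_{L\le j\le2L}|\ip{p,z_j}|\le1/\Lambda\Big)\ge0.9 .
\]
\end{theorem}
\par\textit{Proof}: See the Appendix.\done

\subsection{Optimality Analysis}
Let $W=BA$, $a=1-1/K$ and $0\le b\le a$. The solutions of all our hard instances contain a multiple of
\begin{equation}\label{y}
\begin{aligned}
y&=\frac{1-ab}{\sqrt K}(I-aW)^{-1}(I-bW^T)^{-1}v\\
&=\frac1{\sqrt K}\Big(\sum_{t\ge0}a^tW^t+\sum_{t\ge1}b^tW^{-t}\Big)v .
\end{aligned}
\end{equation}
From now on, ``large'' and ``small'' refer to absolute thresholds.

\begin{lemma}\label{series}
Let $K$ be large, $\varepsilon$ small and $n\ge(K/\varepsilon)^{300}$. Then $\Prob(\|y\|\le2)\ge0.99$. Any randomized protocol after which one party knows $y$ to within $\varepsilon$, with probability at least $1/2$, uses $\Omega(nK\log(1/\varepsilon))$ bits.
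\end{lemma}
\par\textit{Proof}: See the Appendix.\done

We can now state the main result.

\begin{theorem}\label{main}
Let $\kappa$ be large, $\varepsilon$ small and $n\ge(\kappa/\varepsilon)^{300}$. Suppose two sets of clusters are at distance $D\ge1$ in $\mathcal G_L$, and each set has total decision dimension at least $n$. Then every $\varepsilon$-accurate protocol has cost
\[
\Omega\big(D\,n\,\kappa\log(1/\varepsilon)\big).
\]
This holds even if the protocol need only handle quadratic games with $h=0$.
\end{theorem}
\par\textit{Proof}: See the Appendix.\done

By Theorems \ref{upper} and \ref{main}, the optimal cost for two clusters of dimension $n$ is $\Theta(n\kappa\log(1/\varepsilon))$. For $m$ clusters of equal dimension on a path or a ring, we can take $D=\Omega(m)$ and $n=\Omega(q)$. The optimal cost is then $\Theta(mq\kappa\log(1/\varepsilon))$. On these graphs, it is therefore order-optimal for every cluster to track every other cluster's decision in every iteration.

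\textit{Remark}: The lower bound also applies to generalized games, since the shared constraints may be slack. If the blocks of the constraint matrix are private, as in \cite{chenyi}, they alone can force the same cost. The proof of Theorem \ref{main} uses a linear system $(I-\rho\mathcal U)x=g$ in which one column block depends only on $B$ and the other only on $A$. Impose this system as the shared constraint, with payoffs $\frac12\|x^j\|^2$. The two-cluster bound then holds with $\kappa$ replaced by the condition number of the constraint matrix.

The same argument applies inside a cluster that has no virtual center.

\begin{corollary}\label{coop}
Two agents privately hold $\mu$-strongly convex, $\ell$-smooth functions $f_1,f_2$ on $\R^{2n}$. Suppose that $\|\nabla f_i(0)\|\le\ell$ and that the minimizer of $f_1+f_2$ lies in the unit ball. Let $\kappa=\ell/\mu$ be large, $\varepsilon$ small and $n\ge(\kappa/\varepsilon)^{300}$. Finding the minimizer to within $\varepsilon$, with probability $2/3$, requires $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ bits, even for quadratics. Conversely, $O(n\sqrt\kappa\log(\kappa/\varepsilon))$ bits suffice.
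\end{corollary}
\par\textit{Proof}: See the Appendix.\done

The two bounds match when $\varepsilon\le1/\kappa$.

\section{Application in Energy Internet}\label{sec5}
Two energy subnets supply $2n$ utilities. Subnet $j$ chooses its supplies $x^j\in[0,4]^{2n}$ to minimize
\begin{equation}\label{ei}
c^j(x^j)-\big(p^j-D^j(x^1+x^2)\big)^Tx^j .
\end{equation}
The production cost $c^j$ is a private, strictly convex quadratic. The positive price vectors $p^j$ and the diagonal slope matrices $D^j$ are public. As in \cite{chenyi}, the subnets may face different slopes, which we take in $[1,r]$. The equilibrium is known to lie within distance one of the nominal schedule, in which every supply equals $2$.

The market part of the pseudo-gradient is strongly monotone for all such slopes exactly when $r<r_*:=7+4\sqrt3$. The next theorem gives the rate at which the communication cost diverges as $r$ approaches this value.

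\begin{theorem}\label{energy}
Let $r<r_*$ be such that $K=r_*/(r_*-r)$ is large. Let $\varepsilon$ be small and $n\ge(K/\varepsilon)^{300}$. The optimal cost of computing the equilibrium of \eqref{ei} to within $\varepsilon$ is
\[
\Theta\Big(\frac{n\log(1/\varepsilon)}{r_*-r}\Big)\ \text{ bits}.
\]
\end{theorem}
\par\textit{Proof}: See the Appendix.\done

Thus the lower bound persists when the entire interaction is common knowledge and only the production costs are private.

\section{Conclusion}\label{sec6}
For two clusters, and on paths and rings, a quantized FBF iteration is optimal among all communication protocols in high dimension. Unlimited computation at the virtual centers does not reduce the order of the traffic. Three matters remain open. The exponent $300$ has not been optimized, and our proof does not reach $\kappa$ of order $n$. The two bounds need not match on other leader graphs. Finally, we have given no matching upper bound for private shared constraints.

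\appendices
\section{Proofs}
\textbf{Proof of Theorem \ref{upper}}:
Divide the payoffs by $\ell$, so that $\ell=1$, $\mu=1/\kappa$ and $\alpha=1/4$. Consider an epoch that starts with $\|\bar x-x^*\|\le R$. All sums run over this epoch. Rounding gives $\|e_k\|\le\delta:=R/\sqrt{k_0}$. Put
\begin{gather*}
G_k=F(\hat x_k)-F(x^*),\qquad d_k=\|\hat x_k-\hat x_{k-1}\|,\\
P^2=\sum_k\|x_k-y_k\|^2,\qquad Q^2=\sum_kd_k^2 .
\end{gather*}
We have $\|x_{k+1}-y_k\|\le d_k/4$ and $\|\hat x_k-y_k\|\le2\delta$. Hence $d_k\le\|x_k-y_k\|+d_{k-1}/4+4\delta$, with $d_{-1}=0$. Therefore
\begin{equation}\label{Q}
Q\le\tfrac43(P+4R).
\end{equation}
Since $(x_k-x_{k+1})/\alpha\in\partial h(y_k)+F(\hat x_k)$, monotonicity gives
\begin{align*}
4\ip{x_k-x_{k+1},y_k-x^*}&\ge\ip{G_k,y_k-x^*}\\
&\ge\mu\|\hat x_k-x^*\|^2-\ip{G_k,e_k-e_{k-1}}.
\end{align*}
Summation by parts and $\|G_{k_0-1}\|\le R+\sum_kd_k$ yield
\[
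\sum_k\ip{G_k,e_k-e_{k-1}}\le\delta R+2\delta\sum_kd_k\le R^2+2RQ.
\]
Now sum the identity
\begin{align*}
\|x_{k+1}-x^*\|^2={}&\|x_k-x^*\|^2-\|x_k-y_k\|^2+\|x_{k+1}-y_k\|^2\\
&-2\ip{x_k-x_{k+1},y_k-x^*}.
\end{align*}
With \eqref{Q}, this gives
\begin{align*}
P^2+\frac\mu2\sum_k\|\hat x_k-x^*\|^2&\le\frac32R^2+\frac{Q^2}{16}+RQ\\
&\le\frac23P^2+12R^2 .
\end{align*}
Thus $P\le6R$ and $Q\le14R$. By convexity, the new $\bar x$ satisfies $\|\bar x-x^*\|^2\le24\kappa R^2/k_0\le R^2/4$. Accuracy follows by induction over epochs. In one epoch, each tree edge carries at most
\[
2qk_0+\frac{\sqrt q}{s}\sum_kd_k\le2qk_0+\frac{qk_0Q}{2R}\le9qk_0
\]
bits.\done

\medskip
\textbf{Proof of Lemma \ref{settle}}:
We use the following concentration inequality \cite[Theorem 5.17]{meckes}. If $V$ is uniform on $SO(n)$ and $f$ is $\lambda$-Lipschitz in the Frobenius norm, then for $t>0$,
\[
\Prob\big(f(V)\ge\E f+t\big)\le e^{-(n-2)t^2/(24\lambda^2)} .
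\]
Let $\mathcal E$ be any event of positive probability. Integrating the conditional tail bound $\min\{1,e^{-nt/(48\lambda^2)}/\Prob(\mathcal E)\}$ for $(f-\E f)_+^2$ gives
\begin{equation}\label{conc}
\E\big[(f-\E f)_+^2\mid\mathcal E\big]\le\frac{48\lambda^2}{n}\Big(1+\ln\frac1{\Prob(\mathcal E)}\Big).
\end{equation}
If $\bar A\ne0$, take $f(A)=\operatorname{tr}(\bar A^TA)/\|\bar A\|_F$. Its mean is zero and its conditional mean is $\|\bar A\|_F$. This proves the first assertion for $A$, and $B$ is treated alike.

Suppose that after a bit of Alice the node is not settled. Bob's conditional law has not changed. So there are unit vectors $p,p'$, fixed for this node, such that $X=\ip{p,(A-\bar A)p'}$ has conditional variance above $\eta$. Alice announces whether $X>0$, and repeats this step until the node is settled. Bob acts in the same way. The original messages ignore the extra bits.

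Since $|X|\le2$, the conditional mean of $|X|$ is at least $\eta/2$. This mean is also the expected absolute change of $\ip{p,\bar Ap'}$ caused by the extra bit. The process
\[
Y=\|\bar A\|_F^2+\|\bar B\|_F^2\le\min\{2n,\,96H/n\}
\]
is a submartingale. By Jensen's inequality, each extra bit increases it by at least $\eta^2/4$ in conditional expectation. Hence the number $T$ of extra bits has finite mean.

Let $Y_*$ be the final value of $Y$. Let $\iota_t$ indicate that bit $t$ is extra, which is known before the bit is sent. Given the first $t-1$ bits, the mean of $\sum_{t'\ge t}\iota_{t'}$ is at most $4/\eta^2$ times that of $Y_*$. Therefore
\[
\E T^2\le2\,\E\sum_t\iota_t\sum_{t'\ge t}\iota_{t'}\le\frac8{\eta^2}\E[TY_*]<\infty .
\]
By Cauchy--Schwarz, $\|T\|_2\le8\|Y_*\|_2/\eta^2\le\|H_*\|_2/2$.

The leaf has depth at most $c+T$. Kraft's inequality gives $\Prob\big(H_*-1>(c+T)\ln2+t\big)\le e^{-t}$. Thus
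\[
\|H_*\|_2\le1+c+\|T\|_2+\sqrt2<\infty,
\]
and the bound on $\|T\|_2$ completes the proof.\done

\medskip
\textbf{Proof of Lemma \ref{frame}}:
Apply Gram--Schmidt to $y_1,\dots,y_r$ to obtain orthonormal vectors $e_1,\dots,e_r$. When $y_i$ lies in the span of the earlier vectors, choose a new orthogonal unit vector by a fixed measurable rule. Then $e_i$ is determined by $Ve_1,\dots,Ve_{i-1}$. Given these, the law of $V$ is invariant under right multiplication by rotations that fix $e_1,\dots,e_{i-1}$. So $Ve_i$ is uniform on the unit sphere orthogonal to $Ve_1,\dots,Ve_{i-1}$. The matrix $(Ve_1,\dots,Ve_r)$ has the required law and range.\done

\medskip
\textbf{Proof of Lemma \ref{decouple}}:
Let $\|p\|=1$. For $j=1$, \eqref{dec} follows from the definition of a settled node. Let $j\ge3$ be odd, and put $w(A)=(A-\bar A)^Tp$. We must bound $\E[\ip{w(A),z_{j-1}}^2\mid\nu]$.

Let $R=\lceil n^{1/4}\rceil$. Draw $A^1,\dots,A^R$ from the conditional law of $A$, independently of each other and of $B$. Set
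\[
w^i=w(A^i),\qquad Q=\frac1R\sum_{i=1}^Rw^i(w^i)^T .
\]
Then $\|w^i\|\le2$ and $\operatorname{tr}Q\le4$. Because the node is settled, $\E\ip{w^i,w^{i'}}^2\le4\eta$ for $i\ne i'$. The norm of $RQ$ equals that of the Gram matrix of the $w^i$. Bounding its diagonal and off-diagonal parts separately gives
\begin{equation}\label{gram}
\E\|Q\|\le4/R+2\sqrt\eta\le Cn^{-1/4}.
\end{equation}

Fix $A^1,\dots,A^R$, and for the moment let $B$ be uniform. Run the $R$ chains \eqref{z} with the pairs $(A^i,B)$, and denote their vectors by $z^i_j$. Up to step $2L$, these chains apply $B$ to $RL<n$ adaptively chosen vectors. By Lemma \ref{frame}, all the results lie in the range of a matrix $O$ distributed as $RL$ columns of a uniform rotation. In particular, the unit vectors $z^i_{j-1}$ lie in this range. Hence
\[
\frac1R\sum_i\ip{w^i,z^i_{j-1}}^2\le\frac1R\sum_i\|O^Tw^i\|^2=f^2,
\]
where $f=\|Q^{1/2}O\|_F$. This function of $O$ is $\|Q\|^{1/2}$-Lipschitz, and $\E f^2\le4RL/n$. Now condition on the event $\mathcal E$ that $B$ belongs to Bob's set at $\nu$. Since $\Prob(\mathcal E)\ge\Prob(\nu)$, \eqref{conc} gives
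\[
\E[f^2\mid\mathcal E]\le8RL/n+96\|Q\|H/n .
\]
Each pair $(A^i,B)$ now has the law of $(A,B)$ given $\nu$. Averaging over the $A^i$ and using \eqref{gram} proves \eqref{dec}. For even $j$, exchange the roles of $A$ and $B$.

The first part of \eqref{cons} follows from \eqref{dec} by Jensen's inequality. By \eqref{dec}, the conditional standard deviation of $\ip{p,z_j}$ is at most $\beta\|p\|$ plus that of $\ip{\bar U_j^Tp,z_{j-1}}$. Since $\|\bar U_j\|\le1$, induction bounds it by $j\beta\|p\|$. This gives the second part.\done

\medskip
\textbf{Proof of Theorem \ref{chain}}:
Take $c_0=10^{-9}$ and $L_0$ large. Extend the protocol by Lemma \ref{settle}, so that $\|H_*\|_2\le3c_0nL$. Let $\beta_*$ be the value of $\beta$ at the leaf. It dominates all earlier values, and
\begin{equation}\label{mom}
\E\beta_*^2\le CLn^{-1/4},\qquad \E[H_*\beta_*^2]/n\le CL^2n^{-1/4}.
\end{equation}

\textit{Step 1: division into phases.} Call the root, and each node reached after an original bit and its extra bits, a \emph{checkpoint}. Checkpoints are settled. Between consecutive checkpoints only one of $\bar A,\bar B$ changes.

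Let $\nu_0$ be the root. Let $\nu_{s+1}$ be the first later checkpoint at which $\bar A$ or $\bar B$ is at Frobenius distance at least $1/8$ from its value at $\nu_s$. If there is none, let $\nu_{s+1}$ be the leaf. In each phase, one of the two increments $\Delta\bar A,\Delta\bar B$ has norm below $1/8$. Both have operator norm at most $2$. Thus
\begin{equation}\label{small}
\|\Delta\bar A\|\,\|\Delta\bar B\|\le1/4 .
\end{equation}
The conditional means are bounded martingales that start at zero. So the expected sum of their squared Frobenius increments is at most $96\,\E H_*/n$. For $S=\lfloor L/1024\rfloor$, Markov's inequality gives
\begin{equation}\label{finish}
\Prob(\nu_S\text{ is not the leaf})\le\frac{64\cdot96\cdot3c_0L}{S}\le0.05 .
\end{equation}

\textit{Step 2: progress in one phase.} Fix $s$. Unprimed quantities are evaluated at $\nu_s$, and primed ones at $\nu_{s+1}$. Put
\[
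\phi_j=\E\|u_j\|^2,\quad \Delta_j=u_j'-u_j,\quad G_j=\bar U_j'-\bar U_j .
\]
Applying \eqref{cons} at both nodes gives, for $1\le j\le2L$,
\begin{equation}\label{rec}
\begin{aligned}
\Delta_j&=g_j+G_j\Delta_{j-1},\\
g_j&=G_ju_{j-1}+\bar U_j\Delta_{j-1}+r_j,
\end{aligned}
\end{equation}
with $\|r_j\|\le2\beta_*$. The vector $u_{j-1}$ is known at $\nu_s$, and $U_j$ is orthogonal. By Jensen's inequality and \eqref{cons},
\begin{align*}
\E\|G_ju_{j-1}\|^2&\le\E\|(U_j-\bar U_j)u_{j-1}\|^2\\
&=\E\big(\|u_{j-1}\|^2-\|\bar U_ju_{j-1}\|^2\big)\\
&\le\phi_{j-1}-\phi_j+2\E\beta_* .
\end{align*}
Similarly, by Lemma \ref{settle} and \eqref{cons},
\begin{align*}
\E\big[\|\bar U_j\Delta_{j-1}\|^2\mid\nu_s\big]
&\le\|\bar U_j\|_F^2\,\|\operatorname{Cov}(z_{j-1}\mid\nu_s)\|\\
&\le192L^2H\beta^2/n .
\end{align*}
Together with \eqref{mom}, these bounds give
\begin{equation}\label{g}
\E\|g_j\|^2\le3(\phi_{j-1}-\phi_j)+\tau,\qquad\tau=CL^4n^{-1/8}.
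\end{equation}
Apply \eqref{rec} twice and use \eqref{small}. With $g_0=\Delta_0=\Delta_{-1}=0$, we obtain the pointwise bound
\begin{equation}\label{two}
\|\Delta_j\|\le\|g_j\|+2\|g_{j-1}\|+\tfrac14\|\Delta_{j-2}\| .
\end{equation}

\textit{Step 3: a potential.} Let $\lambda=16\ln\Lambda/L\le1$ and $\gamma=1+\lambda$. Define
\[
\Phi_s=\sum_{j=0}^{2L}\gamma^j\phi_j,\qquad
|g|_\gamma^2=\sum_{j=1}^{2L}\gamma^j\E\|g_j\|^2 .
\]
Delaying a sequence by one index multiplies this norm by at most $\sqrt2$. So \eqref{two} gives $|\Delta|_\gamma\le(1+2\sqrt2)|g|_\gamma+\frac12|\Delta|_\gamma$, and hence $|\Delta|_\gamma\le8|g|_\gamma$. Since $\phi_0=1$,
\[
\sum_{j=1}^{2L}\gamma^j(\phi_{j-1}-\phi_j)\le\lambda\Phi_s+1 .
\]
Also $2L\gamma^{2L}\tau\le C\Lambda^{37}n^{-1/8}\le1$ for $L_0$ large. Orthogonality of martingale increments and \eqref{g} now give
\[
\Phi_{s+1}-\Phi_s=|\Delta|_\gamma^2\le256(\lambda\Phi_s+1).
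\]
At the root $\bar U_j=0$, so $\|u_j\|\le\beta$ for $j\ge1$, and $\Phi_0\le2$. It follows that
\[
\lambda\Phi_S+1\le3e^{256\lambda S}\le3e^{\lambda L/4}.
\]
Since $\gamma\ge e^{\lambda/2}$, at $\nu_S$ we have
\[
\sum_{j=L}^{2L}\E\|u_j\|^2\le\frac3\lambda e^{-\lambda L/4}\le\Lambda^{-3}.
\]

\textit{Step 4: the output.} Let $\mathcal E$ be the event that $\nu_S$ is the leaf. On $\mathcal E$, the vector $p$ is determined by $\nu_S$. By \eqref{cons} and \eqref{mom},
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{j=L}^{2L}\ip{p,z_j}^2\Big]\le\Lambda^{-3}+CL^4n^{-1/4}\le2\Lambda^{-3}.
\]
Markov's inequality and \eqref{finish} bound the probability of failure by $2/\Lambda+0.05\le0.1$.\done

\medskip
\textbf{Proof of Lemma \ref{series}}:
Set $\Lambda=K/\varepsilon$ and $L=\lfloor K\ln(1/\varepsilon)/4\rfloor$. These satisfy the conditions of Theorem \ref{chain}.

Fix $A$ and apply Lemma \ref{frame} to $B$. This gives $\E\ip{v,W^tv}^2\le t/n$ for $1\le t<n$, and the bound is trivial for $t\ge n$. Hence $\sum_{t\ge1}t^{-2}|\ip{v,W^tv}|$ has mean at most $3/\sqrt n$. With probability at least $0.99$,
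\begin{equation}\label{orth}
|\ip{W^tv,W^{t'}v}|\le300(t-t')^2/\sqrt n\quad\text{for all }t\ne t'.
\end{equation}
On this event, summing the series \eqref{y} gives
\begin{gather*}
\|y\|^2\le\frac2{K(1-a^2)}+\frac{C\Lambda^3}{\sqrt n}\le4,\\
\ip{y,W^tv}\ge\frac{a^t}{\sqrt K}-\frac{C\Lambda^3}{\sqrt n}\ge\frac34\sqrt{\frac\varepsilon K}
\end{gather*}
for $0\le t\le L$. Here we used $a^L\ge e^{-2L/K}\ge\sqrt\varepsilon$. Also, the Gram matrix of $v,Wv,\dots,W^Lv$ has norm at most $2$.

Consider a protocol of $c$ bits as in the statement. Fix its randomness so that it succeeds with probability at least $1/2$ over $(A,B)$. The party holding the estimate projects it onto the ball of radius $2$. It then announces the nearest point $p$ of an $\varepsilon$-net of that ball, using at most $n\log_2(5/\varepsilon)+1$ bits.

Suppose that $c+n\log_2(5/\varepsilon)+1\le c_0nL$, and apply Theorem \ref{chain} to $p/2$. With positive probability the protocol succeeds, \eqref{orth} holds, and $|\ip{p,W^tv}|\le2\varepsilon/K$ for $L/2\le t\le L$. Then $\|y-p\|\le2\varepsilon$, while
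\[
2\|y-p\|^2\ge\sum_{L/2\le t\le L}\ip{y-p,W^tv}^2\ge\frac{L\varepsilon}{8K}\ge\frac{\varepsilon\ln(1/\varepsilon)}{64}.
\]
This is impossible for small $\varepsilon$. Hence $c>c_0nL-n\log_2(5/\varepsilon)-1$, which proves the claim for large $K$.\done

\medskip
\textbf{Proof of Theorem \ref{main}}:
Put $K=\kappa/4$, $b=0$ and $\rho=\sqrt a$. Select $n$ coordinates $\xi$ from the first set of clusters and $n$ coordinates $\zeta$ from the second. Assign to $\xi_i$ and $\zeta_i$ the terms
\[
\frac12\big(\xi_i-\rho(A\zeta)_i\big)^2,\qquad
\frac12\Big(\zeta_i-\rho(B\xi)_i-\frac{v_i}{3\sqrt K}\Big)^2 .
\]
Assign to every other coordinate half its square. A cluster's payoff is the sum of the terms of its coordinates. On $(\xi,\zeta)$ the Jacobian of $F$ is $I-\rho\mathcal U$, where
\[
\mathcal U=\begin{bmatrix}0&A\\B&0\end{bmatrix}
\]
is orthogonal. On the other coordinates it is the identity. So $F$ is $(1-\rho)$-strongly monotone and $(1+\rho)$-Lipschitz, and $(1+\rho)/(1-\rho)\le4K=\kappa$. The equilibrium has $\zeta=y/3$ and $\xi=\rho A\zeta$. Thus Assumption \ref{a2} holds whenever $\|y\|\le2$.

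Take an $\varepsilon$-accurate protocol of cost $c$. For $0\le t<D$, separate the clusters within distance $t$ of the first set from the rest. These $D$ cuts have disjoint edge sets. Conditioned on $\|y\|\le2$, some fixed cut therefore carries at most $c/D$ bits on average.

Alice simulates one side of this cut using $A$, and Bob simulates the other using $B$. They abort if the traffic would exceed $20c/D$ bits. Bob learns $y$ to within $3\varepsilon$ with probability at least $0.99\,(2/3-1/20)>1/2$. Lemma \ref{series} gives $c/D=\Omega(n\kappa\log(1/\varepsilon))$.\done

\medskip
\textbf{Proof of Corollary \ref{coop}}:
Put $K=\sqrt\kappa/5$, $b=a=\rho^2$ and $\mu=(1-\rho)^2/(2\rho)\ge1/(8K^2)$. For $x=(\xi,\zeta)$, define
\begin{align*}
f_1(x)&=\tfrac12\|\xi-A\zeta\|^2+\tfrac\mu2\|x\|^2,\\
f_2(x)&=\tfrac12\|\zeta-B\xi\|^2+\tfrac\mu2\|x\|^2-\sigma\ip{v,\zeta},
\end{align*}
where $\sigma=(1-a)/(3\rho\sqrt K)$. Each function has condition number at most $1+16K^2\le\kappa$. The Hessian of the sum is
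\[
(2+2\mu)I-\mathcal U-\mathcal U^T=\rho^{-1}(I-\rho\mathcal U)(I-\rho\mathcal U^T).
\]
Its inverse is $\frac\rho{1-a}\sum_{j\in\mathbb Z}\rho^{|j|}\mathcal U^j$. Hence the minimizer has $\zeta=y/3$. It also satisfies $(2+2\mu)\xi=(A+B^T)\zeta$, so $\|\xi\|\le\|\zeta\|$. It lies in the unit ball when $\|y\|\le2$, and Lemma \ref{series} gives the lower bound.

For the upper bound, let $f_2^*$ be the convex conjugate of $f_2$. Consider the zero-sum game
\[
\min_{x^1}\max_{x^2}\ f_1(x^1)+\sqrt{\mu\ell}\,\ip{x^1,x^2}-f_2^*(\sqrt{\mu\ell}\,x^2).
\]
The functions $f_1$ and $f_2^*(\sqrt{\mu\ell}\,\cdot)$ are $\mu$-strongly convex. Subtract $\frac\mu2\|\cdot\|^2$ from each to obtain $h^1$ and $h^2$. The remaining map $F$ has condition number $\sqrt{1+\kappa}$. At equilibrium, $x^1$ minimizes $f_1+f_2$, and $x^2=\nabla f_2(x^1)/\sqrt{\mu\ell}$ has norm at most $2\sqrt\kappa$. Rescale lengths by $3\sqrt\kappa$ and apply Theorem \ref{upper}.\done

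\medskip
\textbf{Proof of Theorem \ref{energy}}:
Move the origin to the nominal schedule. Put the production costs and the boxes into $h^j$. The remaining pseudo-gradient is
\[
F^j(x)=D^j(2x^j+x^{-j})-\pi^j,\qquad\pi^j=p^j-6D^j\mathbf 1 .
\]
For a utility with slopes $d_1,d_2$, the symmetric part of its $2\times2$ Jacobian has trace at most $4r_*$ and determinant
\[
\frac{d_1d_2}4\Big(14-\frac{d_1}{d_2}-\frac{d_2}{d_1}\Big).
\]
Since $r_*+1/r_*=14$, the condition number of $F$ is $O(K)$. Theorem \ref{upper} gives the upper bound.

For the lower bound, take $D^1=\operatorname{diag}(I,rI)$, $D^2=\operatorname{diag}(rI,I)$, $\pi^1=0$ and $\pi^2=(0,\sigma v)$. First drop the costs and the boxes, and confine the decisions to the private subspaces
\begin{align*}
V_1&=\{(\sqrt rA\xi,\ \xi):\xi\in\R^n\},\\
V_2&=\{(B^T\zeta,\ \sqrt r\zeta):\zeta\in\R^n\}.
\end{align*}
The equilibrium $x^\circ$ of this game satisfies
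\begin{align*}
4r\xi+\sqrt r(W^T+rI)\zeta&=0,\\
4r\zeta+\sqrt r(rW+I)\xi&=\sqrt r\,\sigma v .
\end{align*}
Eliminating $\xi$ gives $(14rI-r^2W-W^T)\zeta=4\sqrt r\,\sigma v$. The matrix on the left equals
\[
rr_*(I-aW)(I-bW^T),\qquad a=\frac r{r_*},\quad b=\frac1{rr_*}.
\]
Choose $\sigma=\sqrt r\,r_*(1-ab)/(80\sqrt K)\le1$. Then the prices $p^j$ are positive and $\zeta=y/20$. Moreover $\|\xi\|\le\|\zeta\|$, so $\|x^\circ\|^2\le30\|\zeta\|^2\le0.3$ when $\|y\|\le2$.

Now replace the subspace constraints by the strictly convex quadratic costs
\[
c^j(x^j)=t\operatorname{dist}(x^j,V_j)^2+\|x^j\|^2/t .
\]
Let $x_t$ be the resulting unconstrained equilibrium, and let $d$ be its distance from $V_1\times V_2$. The vector $F(x^\circ)$ is orthogonal to this subspace. Strong monotonicity therefore gives
\begin{align*}
\mu\|x_t-x^\circ\|^2&\le-2td^2+\|F(x^\circ)\|d+\frac{\|x^\circ\|^2}{2t}\\
&\le\frac{\|F(x^\circ)\|^2+\|x^\circ\|^2}{2t}.
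\end{align*}
The numerator is bounded uniformly in $A$ and $B$. So for large $t$ we have $\|x_t-x^\circ\|\le\varepsilon$ for all inputs. When $\|y\|\le2$, the point $x_t$ lies in the unit ball and inside the boxes, so it is the equilibrium of an admissible instance of \eqref{ei}. An $\varepsilon$-accurate output lets subnet 2 recover $y$ to within $40\varepsilon$. Lemma \ref{series} completes the proof.\done

\begin{thebibliography}{99}
\bibitem{ye} M. Ye, G. Hu, and F. L. Lewis, ``Nash equilibrium seeking for N-coalition noncooperative games,'' \emph{Automatica}, vol. 95, 2018.
\bibitem{meng} M. Meng and X. Li, ``On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information,'' arXiv:2005.06923, 2020.
\bibitem{pavel} L. Pavel, ``Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach,'' arXiv:1808.04465, 2018.
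\bibitem{bianchi} M. Bianchi, G. Belgioioso, and S. Grammatico, ``Fast generalized Nash equilibrium seeking under partial-decision information,'' arXiv:2003.09335, 2020.
\bibitem{tatarenko} T. Tatarenko and A. Nedi\'c, ``Fast distributed Nash equilibrium seeking in monotone games,'' arXiv:2507.11703, 2025.
\bibitem{chenyi} Y. Chen and P. Yi, ``Generalized multi-cluster game under partial-decision information with applications to management of Energy Internet,'' arXiv:2205.12027, 2022.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{kovalev} D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richt\'arik, and A. Gasnikov, ``Optimal algorithms for decentralized stochastic variational inequalities,'' arXiv:2202.02771, 2022.
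\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
\bibitem{luo} R. Luo, A. Rodomanov, and S. U. Stich, ``Efficient gradient methods for distributed saddle problems,'' arXiv:2605.18604, 2026.
\bibitem{tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{vempala} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{korhonen} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.
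\bibitem{ganor} A. Ganor, Karthik C. S., and D. P\'alv\"olgyi, ``On communication complexity of fixed point computation,'' arXiv:1909.10958, 2019.
\bibitem{tseng} P. Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{malitsky} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.
\bibitem{lin} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{nisan} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
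\bibitem{raghavendra} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{goos} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\end{thebibliography}
\end{document}
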